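\documentclass{amsart}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\bN{{\mathbb N}}
\def\bR{{\mathbb R}}
\def\bL{{\mathbb L}}
\def\bS{{\mathbb S}}
\def\bE{{\mathbb E}}
\def\cC{\mathcal{C}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cM{\mathcal{M}}
\def\eps{\varepsilon}

\begin{document}

\title[Density estimation without kernel localization]
{Pointwise density estimation on metric spaces without kernel localization}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Cleanthous, Georgiadis and White proved that, on a metric measure space with a
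Gaussian heat kernel, spectral kernel estimators recover a bounded $s$-H\"older
density with pointwise mean squared error of order $n^{-2s/(2s+d)}$. We give a
short proof directly from the axioms of the setting and the spectral theorem.
It uses no localization theorem for spectral multipliers, no Littlewood--Paley
decomposition of the density and no complex analysis. The variance is an
$\bL^2$ norm, and the bias is a telescoping series generated by a single symbol.
One argument covers both Ahlfors regular and doubling spaces. It asks the symbol
for $\tau>s+d/2$ derivatives, where $\tau>s+d$ and $\tau>s+3d/2$, respectively,
were required before.
\end{abstract}

\maketitle

\section{Introduction}\label{S:intro}

Epicentres of earthquakes and arrival directions of cosmic rays are points of a
sphere, and other measurements take their values in a ball or a manifold. A
common model for such data is an independent sample $X_1,\dots,X_n$ from an
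unknown probability density $f$ on a metric measure space $\cM$. The
statistician's task is to recover $f$.

On the real line the kernel method for this task goes back to \cite{Ros} and
\cite{Parzen}, and its pointwise risk is computed in a few lines; see
\cite{Tsybakov}. On metric spaces, \cite{CGKPP} built kernel estimators from the
spectral multipliers of an operator. The pointwise risk of these estimators over
H\"older classes was bounded by \cite{CGW}, and \cite{GP} used that bound to
design computable estimators on the circle and the sphere.

The subject of this note is the proof of the theorem of \cite{CGW}. Its setting,
which comes from \cite{CKP}, is the following.

\smallskip

I. The metric space $(\cM,\rho)$ is locally compact and carries a positive Radon
measure $\mu$. Writing $|B(x,R)|$ for the measure of an open ball, we require:

\noindent (i) \emph{Ahlfors regularity:} for some $c_1\ge1$, $d>0$ and all
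$x\in\cM$, $R>0$,
\[
c_1^{-1}R^d\le |B(x,R)|\le c_1R^d .
\]

II. A non-negative self-adjoint operator $L$ acts on $\bL^2=\bL^2(\cM,d\mu)$ and
preserves real-valued functions (an essentially self-adjoint operator is replaced
by its closure). The operators $P_t=e^{-tL}$, $t>0$, have symmetric kernels
$p_t(x,y)$ which satisfy, for some $c_2,c_3,\alpha>0$:

\noindent (ii) \emph{Gaussian localization:}
$|p_t(x,y)|\le c_2t^{-d/2}e^{-c_3\rho(x,y)^2/t}$.

\noindent (iii) \emph{H\"older continuity:} if $\rho(y,y')\le\sqrt t$, then
\[
|p_t(x,y)-p_t(x,y')|\le c_2\big(\rho(y,y')/\sqrt t\,\big)^{\alpha}
t^{-d/2}e^{-c_3\rho(x,y)^2/t}.
\]

\noindent (iv) \emph{Markov property:} $\int_\cM p_t(x,y)\,d\mu(y)=1$.

\smallskip

The proof in \cite{CGW}, the only one known to us, rests on their Theorem~2.1.
That result, quoted from \cite{CKP} and \cite{KP}, gives the pointwise decay and
the integral of the kernel of a smooth multiplier. Behind it stand the
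Phragm\'en--Lindel\"of theorem, the Davies--Gaffney estimate, the Paley--Wiener
theorem, and a localization argument carried out first for compactly supported
and then for decaying symbols. To bound the bias, \cite{CGW} also expand $f$ in a
Littlewood--Paley series and apply the localization theorem, uniformly, to an
infinite family of symbols depending on the bandwidth.

We make three simplifications.

$(\alpha)$ The only \emph{kernel estimate} for multipliers is an $\bL^2$ bound,
which needs no smoothness of the symbol (Lemma~\ref{L:L2}). It gives the variance
at once.

$(\beta)$ The decay and the integral of the kernel are both replaced by one
\emph{exact identity}: a wave starting from a function constant on a ball keeps
that value near the centre for a while (Lemma~\ref{L:wave}). We read it off from
(ii) and (iv) with a Chebyshev polynomial.

$(\gamma)$ The \emph{bias} is found by comparing the bandwidths $h$ and $h/2$
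(Proposition~\ref{P:B}). This involves one symbol, independent of $h$.

\smallskip

Several of the ingredients are classical. Expressing multipliers through the wave
equation is the method of \cite{CGT}, on which \cite{KP} also rely. That Gaussian
bounds force a finite propagation speed is known from \cite{Sikora} and
\cite{CS}, who use complex analysis. Chebyshev polynomials serve as discrete wave
propagators in \cite{Carne}, \cite{Remling} and \cite{Bauer}, and discrete
approximation of cosine families is an old subject; see \cite{Hoppe}. We have not
met the derivation of Lemma~\ref{L:wave} from these polynomials elsewhere. The
factorization in Lemma~\ref{L:L2} is standard; compare \cite{Sikora} and
\citet[Proposition~2.4]{KP}. The exponent $d/2$ comes from the Cauchy--Schwarz
inequality, as in multiplier theorems of H\"ormander type \citep{DOS}, and dyadic
telescoping is a familiar device of approximation theory. None of the results of
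these papers is assumed below.

Section~\ref{S:background} constructs the estimators. Section~\ref{S:MSE} states
and proves the theorem. Section~\ref{S:doubling} records that the proof applies
unchanged to doubling spaces.

\smallskip

\noindent\emph{Notation}: Functions on $\cM$ and symbols are real-valued,
$\langle\cdot,\cdot\rangle$ is the inner product of $\bL^2$, and
$\bR_+=[0,\infty)$. On $\bR$ we put
$\widehat\phi(t)=\int\phi(\lambda)e^{-it\lambda}d\lambda$. The letter $c$ stands
for constants depending only on the structural constants of the setting and on
the exponents in the statement at hand. We always write
\[
s=\ell+\beta,\qquad \ell\in\{0,1,2,\dots\},\quad 0<\beta\le1 .
\]

\section{Density estimation on metric spaces associated with operators}
\label{S:background}

Assumptions (i) and (ii) will be used only through the inequalities
\begin{gather}
|B(x,\lambda R)|\le c\lambda^d|B(x,R)|\quad(\lambda\ge1),\qquad
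|B(x,h)|^{-1}\le ch^{-d}\quad(0<h\le1),\label{vol}\\
|p_t(x,y)|\le c\big(|B(x,\sqrt t)|\,|B(y,\sqrt t)|\big)^{-1/2}
e^{-c_3\rho(x,y)^2/t},\label{gauss}
\end{gather}
and (iii) only through the continuity of $p_t$ on $\cM\times\cM$.

Balls have positive measure, so continuous functions that agree a.e.\ on a ball
agree on all of it. The volume of balls grows at most polynomially, so
$e^{-\gamma\rho(x,\cdot)^2}\in\bL^1\cap\bL^2$ for all $\gamma>0$. By dominated
convergence, $x\mapsto p_t(x,\cdot)$ is therefore continuous from $\cM$ to
$\bL^2$, and the semigroup identity
$\langle p_t(x,\cdot),p_t(y,\cdot)\rangle=p_{2t}(x,y)$ holds at every $x,y$.

\subsection{Functional calculus}

For a bounded Borel function $m$ on $\bR_+$, called a \emph{symbol}, the spectral
theorem provides a self-adjoint operator $m(\sqrt L)$ of norm at most $\sup|m|$.
If uniformly bounded symbols converge pointwise, the corresponding operators
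converge strongly; see \citet[Theorem~VIII.5]{RS}.

\begin{lemma}\label{L:L2}
Let $r>d$, $0<h\le1$, and let $m$ be a symbol with
$|m(\lambda)|\le A(1+\lambda)^{-r}$. Then $m(h\sqrt L)$ maps $\bL^2$ to
continuous functions and has a continuous symmetric kernel, which satisfies
\[
\big\|m(h\sqrt L)(x,\cdot)\big\|_2\le cA\,|B(x,h)|^{-1/2},\qquad x\in\cM .
\]
\end{lemma}

\begin{proof}
Let $J:=(I+h^2L)^{-r/4}$. By the Gamma integral, $Ju(x)=\langle J_x,u\rangle$ with
\[
J_x:=\frac1{\Gamma(r/4)}\int_0^\infty t^{r/4-1}e^{-t}\,p_{th^2}(x,\cdot)\,dt .
\]
Indeed, \eqref{vol} and \eqref{gauss} give
\[
\|p_{th^2}(x,\cdot)\|_2=p_{2th^2}(x,x)^{1/2}\le c(1+t^{-d/4})|B(x,h)|^{-1/2}.
\]
As $r>d$, the integral converges in $\bL^2$, depends continuously on $x$ by
dominated convergence, and $\|J_x\|_2\le c|B(x,h)|^{-1/2}$.

Now $m(h\sqrt L)=JQJ$ with $Q$ self-adjoint and $\|Q\|\le A$. Hence
$m(h\sqrt L)u(x)=\langle JQJ_x,u\rangle$, the kernel is
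$(JQJ_x)(y)=\langle QJ_x,J_y\rangle$, and $\|JQJ_x\|_2\le A\|J_x\|_2$.
\end{proof}

Point values of $m(h\sqrt L)u$ always refer to this continuous function.

\subsection{Kernel density estimators on $(\cM,L)$}

\begin{definition}
Let $k$ be a symbol as in Lemma~\ref{L:L2} with $k(0)=1$, and let $\cK_h$ be the
kernel of $K_h:=k(h\sqrt L)$. The \emph{kernel density estimator} of bandwidth
$h$ is
\[
\hat f_{n,h}(x):=\frac1n\sum_{i=1}^n\cK_h(X_i,x),\qquad x\in\cM .
\]
\end{definition}

A bounded density $f$ lies in $\bL^1\cap\bL^\infty\subset\bL^2$, and then
$\bE[\hat f_{n,h}(x)]=K_hf(x)$.

\subsection{H\"older spaces}

\begin{definition}
For $s=\ell+\beta>0$, a function $f$ belongs to $\dot\cH^s$ if
\[
\|f\|_{\dot\cH^s}:=\sup_{x\ne y}
\frac{|L^{\ell/2}f(x)-L^{\ell/2}f(y)|}{\rho(x,y)^{\beta}}<\infty .
\]
\end{definition}

Here $L^{\ell/2}$ is the operator on $\bL^2$ given by the spectral theorem.
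Remark~\ref{R:weak} shows that a weak interpretation is equally allowed. For
$s\le1$ the condition makes $f$ continuous. For $s>1$ it does not see null sets,
so a pointwise statement must refer to the continuous representative of $f$. The
existence of that representative is part of Proposition~\ref{P:B}.

\section{Pointwise density estimation}\label{S:MSE}

\begin{theorem}\label{T:main}
Let $s>0$ and let $f\in\bL^\infty\cap\dot\cH^s$ be a probability density. Let
$\tau>s+d/2$ be an integer, let $r>\max(d,1)$, and suppose that
$k\in\cC^\tau(\bR_+)$ satisfies
\begin{gather}
k(0)=1,\qquad k^{(\nu)}(0)=0\quad(1\le\nu\le\tau),\label{moments}\\
|k^{(\nu)}(\lambda)|\le C_\tau(1+\lambda)^{-r}
\quad(\lambda\ge0,\ 0\le\nu\le\tau).\label{decay}
\end{gather}
Then for every $n\in\bN$, with $h=n^{-1/(2s+d)}$,
\begin{equation}\label{main}
\sup_{x\in\cM}\bE\big[(\hat f_{n,h}(x)-f(x))^2\big]
\le c\,C_\tau^2\max\big(\|f\|_\infty,\|f\|_{\dot\cH^s}^2\big)\,
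n^{-\frac{2s}{2s+d}},
\end{equation}
where $c$ depends only on $s,\tau,r$ and the structural constants.
\end{theorem}

\begin{remark}\label{R:contains}
Theorem~3.1 of \cite{CGW} is the case $\tau>s+d$, $r>\tau+d$. In that case
\eqref{decay} also holds with $d+1$ in place of $r$, so $c$ can be taken
independent of $r$, as in their statement.
\end{remark}

The mean squared error equals $\sigma^2(x)+b(x)^2$, where
\[
\sigma^2(x):=\operatorname{Var}\hat f_{n,h}(x),\qquad b(x):=K_hf(x)-f(x).
\]
Before estimating these two terms we prove the identity announced in the
Introduction. Fix $\eps:=\sqrt{c_3/12}$.

\begin{lemma}\label{L:wave}
If $u\in\bL^2$ equals a constant $a$ on $B(x,R)$ and $|t|\le\eps R$, then
$\cos(t\sqrt L)u=a$ a.e.\ on $B(x,R/2)$.
\end{lemma}

\begin{proof}
Let $y\in B(x,R/2)$ and $0<\theta\le1$. For $z\notin B(x,R)$ we have
$\rho(y,z)\ge\rho(x,z)/2$, so by \eqref{vol} and \eqref{gauss}
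\[
|p_\theta(y,z)|\le c\,\theta^{-d/2}e^{-3\eps^2\rho(x,z)^2/\theta}
\le c\,\theta^{-d/2}e^{-2\eps^2R^2/\theta}e^{-\eps^2\rho(x,z)^2}.
\]
The last factor is in $\bL^1\cap\bL^2$. Thus the Markov property gives
\begin{equation}\label{heat}
|P_\theta u(y)-a|
=\Big|\int_{\cM\setminus B(x,R)}p_\theta(y,z)(u(z)-a)\,d\mu(z)\Big|
\le Ce^{-\eps^2R^2/\theta},
\end{equation}
with $C$ independent of $y$ and $\theta$.

Let $T_N(\zeta)=\cos(N\arccos\zeta)=\sum_{j=0}^N\kappa_j\zeta^j$ be the Chebyshev
polynomial. Then $\sum\kappa_j=T_N(1)=1$, and $\sum|\kappa_j|\le3^N$ by the
recursion $T_{N+1}=2\zeta T_N-T_{N-1}$. We may assume $t\neq0$. Put
$\delta:=t^2/(2N^2)$, so that $j\delta\le\eps^2R^2/(2N)$ for $j\le N$. For large
$N$, \eqref{heat} yields
\[
|T_N(P_\delta)u-a|=\Big|\sum_{j=1}^N\kappa_j(P_{j\delta}u-a)\Big|
\le C\,3^Ne^{-2N}\quad\text{on }B(x,R/2),
\]
and this tends to $0$ as $N\to\infty$. On the other hand,
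$\arccos e^{-v^2/2}\sim v$ as $v\to0^+$. So the symbols
$T_N(e^{-\delta\lambda^2})$, which are bounded by $1$, tend pointwise to
$\cos(t\lambda)$. Hence $T_N(P_\delta)u\to\cos(t\sqrt L)u$ in $\bL^2$.
\end{proof}

\subsection{Estimation of the variance}

\begin{proposition}\label{P:V}
For $f$ and $k$ as in Theorem~\ref{T:main}, $x\in\cM$ and $0<h\le1$,
\[
\sigma^2(x)\le cC_\tau^2\,\|f\|_\infty\,(nh^d)^{-1}.
\]
\end{proposition}

\begin{proof}
By independence,
$n\sigma^2(x)\le\bE[\cK_h(X_1,x)^2]\le\|f\|_\infty\|\cK_h(x,\cdot)\|_2^2$.
Apply Lemma~\ref{L:L2} and \eqref{vol}.
\end{proof}

\subsection{Estimation of the bias}

We first show that a multiplier vanishing at the origin is small on H\"older
functions.

\begin{lemma}\label{L:holder}
Let $q>\beta+d/2$ be an integer and $r>\max(d,1)$. Let $m\in\cC^q(\bR)$ be even,
with $m(0)=0$ and $|m(\lambda)|+|m^{(q)}(\lambda)|\le A(1+|\lambda|)^{-r}$. Let
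$x\in\cM$, $0<h\le1$, and let $g\in\bL^2$ satisfy
$|g(y)-g(x)|\le H(h+\rho(x,y))^\beta$ for all $y$. Then
\[
|m(h\sqrt L)g(x)|\le cAHh^\beta .
\]
\end{lemma}

\begin{proof}
Fix a real even Schwartz function $\phi$ such that $\widehat\phi$ equals $1$ near
$0$ and vanishes outside $[-\eps,\eps]$. It has integral $1$, and its moments of
positive order vanish. For $j\ge0$ put
$S_j(\lambda):=\int_\bR m(\lambda-2^{-j}v)\phi(v)\,dv$. Taylor's formula at
$\lambda$, together with
$|m^{(q)}(\xi)|\le A(1+|v|)^r(1+|\lambda|)^{-r}$ for $|\xi-\lambda|\le|v|$, gives
\begin{equation}\label{jackson}
|S_j(\lambda)-m(\lambda)|\le cA\,2^{-jq}(1+|\lambda|)^{-r}.
\end{equation}
The even functions $m_0:=S_0$ and $m_j:=S_j-S_{j-1}$, $j\geq1$, are then also
bounded by the right side of \eqref{jackson}, with a larger $c$. By
\eqref{jackson} and Lemma~\ref{L:L2},
\begin{equation}\label{sums}
\sum_{j\ge0}m_j(h\sqrt L)g(x)=m(h\sqrt L)g(x),\qquad \sum_{j\ge0}m_j(0)=0 .
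\end{equation}
Since $m$ is integrable and
$\widehat{S_j}(t)=\widehat m(t)\widehat\phi(2^{-j}t)$, Fourier inversion gives
\begin{equation}\label{fourier}
m_j(h\sqrt L)=\frac1{2\pi}\int_{|t|\le\eps2^j}\widehat{m_j}(t)\cos(th\sqrt L)\,dt .
\end{equation}

Let $B_j:=B(x,2^jh)$ and $g_j:=(g-g(x))\mathbf 1_{B_j}$. The function
$g-g_j\in\bL^2$ equals the constant $g(x)$ on $B_j$. By \eqref{fourier} and
Lemma~\ref{L:wave},
\[
m_j(h\sqrt L)(g-g_j)=m_j(0)g(x)
\]
a.e.\ near $x$, hence at $x$ by continuity. Moreover
$\|g_j\|_2\le cH(2^jh)^\beta2^{jd/2}|B(x,h)|^{1/2}$ by \eqref{vol}. Now
\eqref{sums}, Lemma~\ref{L:L2} and the Cauchy--Schwarz inequality give
\[
|m(h\sqrt L)g(x)|=\Big|\sum_{j\ge0}m_j(h\sqrt L)g_j(x)\Big|
\le cAHh^\beta\sum_{j\ge0}2^{-j(q-\beta-d/2)}\le cAHh^\beta .\qedhere
\]
\end{proof}

\begin{proposition}\label{P:B}
Let $f$ and $k$ be as in Theorem~\ref{T:main}. Then $f$ has a continuous
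representative, and for all $x\in\cM$ and $0<h\le1$,
\[
|b(x)|\le cC_\tau\|f\|_{\dot\cH^s}h^s .
\]
\end{proposition}

\begin{proof}
Put $q:=\tau-\ell>\beta+d/2$ and
\[
w(\lambda):=k(\lambda)-k(\lambda/2),\qquad
m(\lambda):=|\lambda|^{-\ell}w(|\lambda|),\qquad m(0):=0 .
\]
For $\lambda>0$ and $0\le\nu\le q$, Leibniz's rule gives
\[
|m^{(\nu)}(\lambda)|\le c\sum_{i=0}^\nu|w^{(i)}(\lambda)|\,\lambda^{i-\nu-\ell}.
\]
For $\lambda\ge1$ this is at most $cC_\tau(1+\lambda)^{-r}$, by \eqref{decay}. By
\eqref{moments}, $w^{(i)}(0)=0$ for $0\le i\le\tau$. So for $\lambda\le1$
Taylor's formula bounds the same sum by
$c\lambda^{q-\nu}\max_{[0,\lambda]}|w^{(\tau)}|$, which is at most $cC_\tau$ and
tends to $0$ with $\lambda$. Thus $m\in\cC^q(\bR)$, and $m$ satisfies the
hypotheses of Lemma~\ref{L:holder} with $A=cC_\tau$.

We apply that lemma to $g=L^{\ell/2}f$ and obtain, for every $x\in\cM$,
\begin{equation}\label{step}
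|K_hf(x)-K_{h/2}f(x)|=h^\ell\,|m(h\sqrt L)g(x)|
\le cC_\tau\|f\|_{\dot\cH^s}h^s .
\end{equation}
Hence the continuous functions $K_{2^{-i}h}f$ converge uniformly as $i\to\infty$.
They also converge to $f$ in $\bL^2$, because $k(2^{-i}h\lambda)\to1$ boundedly.
Their uniform limit is therefore the continuous representative of $f$. Summing
\eqref{step} over the bandwidths $h,h/2,h/4,\dots$ finishes the proof.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{T:main}]
For $h=n^{-1/(2s+d)}\le1$ we have $(nh^d)^{-1}=h^{2s}=n^{-2s/(2s+d)}$. So
Propositions~\ref{P:V} and~\ref{P:B} give \eqref{main}.
\end{proof}

The next two remarks are not needed for the proof.

\begin{remark}
The argument is shorter than the original one even for a reader who grants the
localization theorem. Under the hypotheses of \cite{CGW}, their Theorem~2.1 and
Lemma~3.3, applied to the one symbol $m$, give \eqref{step} immediately. The proof
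of Proposition~\ref{P:B} then replaces their whole Littlewood--Paley argument. The
purpose of our three lemmas is to remove the localization theorem as well.
\end{remark}

\begin{remark}\label{R:weak}
One may let the $\beta$-H\"older function $g=L^{\ell/2}f$ lie outside $\bL^2$, and
ask only that this identity hold when tested against heat kernels, that is,
$L^{\ell/2}P_tf=P_tg$ for all $t>0$. The theorem remains true. By \eqref{vol},
$|B(x,\sqrt t)|\le c(1+\rho(x,y)/\sqrt t)^d|B(y,\sqrt t)|$. Using (iv) and summing
\eqref{gauss} over the shells $j\le\rho(x,y)/\sqrt t<j+1$, we get
\[
|P_tg(x)-g(x)|\le c\|f\|_{\dot\cH^s}t^{\beta/2}
\sum_{j\ge0}(j+1)^{\beta+3d/2}e^{-c_3j^2}\le c\|f\|_{\dot\cH^s}t^{\beta/2}.
\]
For $t\le h^2$, Lemma~\ref{L:holder} therefore applies to $P_tg\in\bL^2$ with
$H=c\|f\|_{\dot\cH^s}$, and gives
$|(K_h-K_{h/2})P_tf(x)|\le cC_\tau\|f\|_{\dot\cH^s}h^s$. As $t\to0$ we have
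$P_tf\to f$ in $\bL^2$, so Lemma~\ref{L:L2} yields the bound in \eqref{step}. The
rest is unchanged.
\end{remark}

\section{Spaces of homogeneous type}\label{S:doubling}

\citet[Section~4]{CGW} also treat a wider setting, in which (i) is replaced by:

\smallskip
\noindent (a) \emph{Doubling:} balls have finite positive measure, and
$|B(x,\lambda R)|\le c_0\lambda^d|B(x,R)|$ for all $x\in\cM$, $R>0$ and
$\lambda\ge1$. Here $d$ is the homogeneous dimension.

\noindent (b) \emph{Noncollapsing:} $\inf_{x\in\cM}|B(x,1)|\ge c_1>0$.
\smallskip

\noindent In (ii) and (iii), the factor $t^{-d/2}$ becomes
$(|B(x,\sqrt t)|\,|B(y,\sqrt t)|)^{-1/2}$.

\begin{theorem}\label{T:doubling}
Theorem~\ref{T:main} holds in this setting, with the same conditions
$\tau>s+d/2$ and $r>\max(d,1)$.
\end{theorem}

\begin{proof}
Conditions (a) and (b) give \eqref{vol}, the modified (ii) is \eqref{gauss}, and
the modified (iii) makes $p_t$ continuous. Apart from (iv), nothing else was used.
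\end{proof}

As in Remark~\ref{R:contains}, this contains Theorem~4.1 of \cite{CGW}, which
assumes $\tau>s+3d/2$ and $r>\tau+d$.

For example, let $\cM=\bS^2$ with the spherical Laplacian, so that $d=2$. For an
integer $r\ge2$, the symbol $k(\lambda)=(1+\lambda^r)^{-1}$ satisfies
\eqref{moments} and \eqref{decay} with $\tau=r-1$. Theorem~\ref{T:doubling}
applies as soon as $r>s+2$. For $0<s<1$ one may thus take $r=3$, where \cite{CGW}
take $r=6$.

\end{document}
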